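\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,booktabs,natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\ \hfill $\square$ \vspace{5pt}}

\newcommand{\IR}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\QW}{\mathcal{QW}}
\newcommand{\QF}{\mathcal{QF}}
\newcommand{\CW}{\mathcal{C}^{\mathcal{QW}}}
\newcommand{\CF}{\mathcal{C}^{\mathcal{QF}}}

\begin{document}

\title{Resignation cycles and the quasi-core\\ in many-to-many matching models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many-to-one markets with substitutable and consistent choice functions, an individually rational matching is known to be in the worker-quasi-core exactly when it is worker-quasi-stable. Under the same assumptions on choice, we prove that this equivalence holds in a many-to-many market and in all its submarkets, obtained by forbidding firm-worker pairs, if and only if the market has no \emph{resignation cycle}. Parallel characterizations hold for the firm-quasi-core and for the individually rational Blair core. For responsive choice functions, the condition can be tested in polynomial time. In contrast, deciding the equivalence for one responsive market, without its submarkets, is $\Pi_2^p$-complete, even if no worker can hold more than two jobs.

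\bigskip
\noindent\emph{JEL classification:} C78, D47.

\noindent\emph{Keywords:} Quasi-core, quasi-stability, many-to-many matching, acyclicity, computational complexity.
\end{abstract}

\section{Introduction}

In this paper, we determine how far the equivalence between the quasi-core and quasi-stability extends beyond many-to-one markets. The equivalence is the main result of \citet{guinazu2025}, who also show that it can fail once workers hold several jobs. Within the model with substitutable and consistent choice functions, we find the largest class of many-to-many markets that is closed under forbidding firm-worker pairs and on which the equivalence holds. We also show that, without this closure requirement, the question becomes complete for the second level of the polynomial hierarchy.

Quasi-stability tolerates blocking pairs that leave the relationships of one side of the market intact. An individually rational matching is \emph{worker-quasi-stable} if no worker would give up a job when offered positions at firms that are willing to hire her. Notions of this kind arise in the study of vacancy chains and re-equilibration \citep{blum1997,cantala2004}, and their lattice structure is well understood \citep{wu2018,bonifacio2022,bonifacio2026}. The coalitional counterpart is the \emph{worker-quasi-core}. A matching belongs to it if, whenever a coalition can improve on its own in the order of \citet{blair1988}, no worker in the coalition gives up a job. The firm versions of both notions exchange the two sides.

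Write $\IR$, $\QW$ and $\CW$ for the set of individually rational matchings, the set of worker-quasi-stable matchings and the worker-quasi-core. \citet{guinazu2025} prove that
\begin{equation}\label{eq:main}
\IR\cap\CW=\QW
\end{equation}
in many-to-one markets, together with the firm version of this equality. For many-to-many markets they prove the inclusion $\supseteq$ and give an example in which it is strict. This parallels the known divergence of pairwise and coalitional notions of stability in such markets \citep{sotomayor1999,echenique2006}. It leaves open which many-to-many markets satisfy \eqref{eq:main}.

The closest work on a question of this type is \citet{westkamp2010}. In a supply chain model, he characterizes the market structures under which the core coincides with the set of chain stable outcomes for every admissible preference profile. The idea that such an equivalence is governed by cycles of potential partners, and by the capacities of the agents on them, comes from that paper. \citet{bando2021} use acyclicity of the market structure to characterize existence and efficiency of stable outcomes in multilateral matching. Neither paper treats quasi-stability, and their conditions restrict the market structure, whereas our main condition is stated for a given profile of choice functions. In this respect it resembles the acyclicity of priorities of \citet{ergin2002}. On the computational side, \citet{biro2022} prove that membership in the strong core of a many-to-many market with lexicographic preferences is coNP-complete. Their dominance relation is not Blair's, and they do not consider the quasi-core.

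Our main result, Theorem \ref{thm:main}, states that \eqref{eq:main} holds in every submarket if and only if the market has no \emph{resignation cycle}. Here a submarket is obtained by forbidding some firm-worker pairs. In a resignation cycle, a worker wants to leave one firm for another, but an agent whom the move discards remains tied to the new pair through a chain of relationships that nobody wants to end. The pair then needs the cooperation of the very agent it discards. Many-to-one markets have no such cycles, so both many-to-one characterizations of \citet{guinazu2025} are special cases of this theorem and its dual.

Two further characterizations follow. The individually rational Blair core equals the pairwise stable set in every submarket exactly when the worker and the firm equivalences both hold in every submarket (Theorem \ref{thm:core}). We also identify the graphs of potential partners and the quotas that guarantee \eqref{eq:main} for all substitutable and consistent choice functions (Theorem \ref{thm:quotas}).

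Finally, we turn to responsive choice functions. There, the existence of a resignation cycle can be decided in polynomial time (Theorem \ref{thm:responsive}). Deciding \eqref{eq:main} for the given market alone is $\Pi_2^p$-complete, and membership in the worker-quasi-core is coNP-complete, even if every worker has quota at most two (Theorem \ref{thm:hard}). Hence, unless the polynomial hierarchy collapses, no efficiently verifiable forbidden configuration characterizes \eqref{eq:main} market by market.

Section \ref{sec:prelim} sets up the model. Section \ref{sec:general} contains the characterizations for substitutable choice functions, and Section \ref{sec:responsive} the results for responsive ones. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

A \textbf{market} $(C_F,C_W)$ consists of finite disjoint sets $F$ of firms and $W$ of workers, and of a choice function $C_a$ for each agent $a$. This function selects a subset $C_a(T)\subseteq T$ from each set $T$ of agents on the other side. Throughout the paper, every choice function satisfies
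\begin{itemize}
\item \textbf{substitutability:} $T'\subseteq T$ implies $C_a(T)\cap T'\subseteq C_a(T')$;
\item \textbf{consistency:} $C_a(T)\subseteq T'\subseteq T$ implies $C_a(T')=C_a(T)$.
\end{itemize}
Agent $a$ \textbf{holds} $T$ if $C_a(T)=T$. By consistency, $a$ holds every set of the form $C_a(T)$. By substitutability, $a$ holds every subset of a set that it holds. A pair $(f,w)$ is \textbf{acceptable} if $f$ holds $\{w\}$ and $w$ holds $\{f\}$. Let $G$ be the bipartite graph of acceptable pairs, and let $N(a)$ be the set of neighbors of $a$ in $G$. Paths and cycles do not repeat agents, and in set operations we identify them with their sets of agents.

For $E\subseteq F\times W$, let $E(a)$ be the set of agents paired with $a$ in $E$. A \textbf{matching} is a set $\mu\subseteq F\times W$, which we also regard as a graph. It is \textbf{individually rational} if each agent $a$ holds $\mu(a)$, in which case it is a subgraph of $G$. A pair $(f,w)\notin\mu$ \textbf{blocks} $\mu$ if $w\in C_f(\mu(f)\cup\{w\})$ and $f\in C_w(\mu(w)\cup\{f\})$. An individually rational matching without blocking pairs is \textbf{pairwise stable}. We write $\IR$ and $\St$ for the sets of individually rational and of pairwise stable matchings.

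Sets of partners are compared by Blair's order: $T\succeq_a T'$ means that $T=C_a(T\cup T')$.

\begin{definition}
A matching $\mu'$ \textbf{dominates} $\mu$ \textbf{via} a coalition $S\subseteq F\cup W$ if $\mu'(a)\subseteq S$ and $\mu'(a)\succeq_a\mu(a)$ for each $a\in S$, and $\mu'(a)\neq\mu(a)$ for some $a\in S$. A worker $w$ \textbf{resigns} in this domination if $w\in S$ and $\mu(w)\nsubseteq\mu'(w)$.
\end{definition}

The (Blair) \textbf{core} $\Co$ is the set of undominated matchings. The next two notions are those used by \citet{guinazu2025}. Let
$$F_w^\mu=\{f\in F: w\in C_f(\mu(f)\cup\{w\})\}.$$

\begin{definition}
The \textbf{worker-quasi-core} $\CW$ is the set of matchings that admit no domination in which a worker resigns. The set $\QW$ of \textbf{worker-quasi-stable} matchings consists of those $\mu\in\IR$ such that $\mu(w)\subseteq C_w(\mu(w)\cup K)$ for each $w\in W$ and each $K\subseteq F_w^\mu$.
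\end{definition}

Exchanging firms and workers gives the \textbf{firm-quasi-core} $\CF$ and the set $\QF$ of \textbf{firm-quasi-stable} matchings. Clearly, $\Co\subseteq\CW\cap\CF$. A market is \textbf{many-to-one} if no worker ever chooses more than one firm.\footnote{In that case one may also require each matching to give each worker at most one firm. This makes no difference here. Individually rational matchings satisfy the requirement, and so does a dominating matching once the agents outside the coalition are left unmatched.}

The following facts are known. Part (i) and the inclusion $\subseteq$ in part (ii) are Theorems 3 and 5 of \citet{guinazu2025}, and the other inclusion is standard. We include the short proofs.

\begin{lemma}\label{lem:known}
In every market, (i) $\QW\subseteq\IR\cap\CW$, and (ii) $\QW\cap\QF\cap\Co=\St$.
\end{lemma}

\begin{proof}
Suppose that $\mu'$ dominates $\mu\in\IR$ via $S$. A pair in $\mu'\setminus\mu$ with one member in $S$ has both members in $S$, so it blocks $\mu$ by substitutability. Such a pair exists, because $a\in S$ and $\mu'(a)\subseteq\mu(a)$ imply $\mu'(a)=C_a(\mu(a))=\mu(a)$. Hence $\St\subseteq\Co$. Moreover, for a worker $w\in S$ we have $\mu'(w)=C_w(\mu(w)\cup K)$ with $K=\mu'(w)\setminus\mu(w)\subseteq F_w^\mu$. This proves (i).

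Let $\mu\in\St$ and $K\subseteq F_w^\mu$. A firm in $C_w(\mu(w)\cup K)\setminus\mu(w)$ would block with $w$, so consistency gives $C_w(\mu(w)\cup K)=\mu(w)$. Thus $\St\subseteq\QW$, and likewise $\St\subseteq\QF$. Finally, if $(f,w)$ blocks $\mu\in\QW\cap\QF$, then $\mu\cup\{(f,w)\}$ is individually rational and dominates $\mu$ via $F\cup W$. This proves (ii).
\end{proof}

\begin{definition}
For $E\subseteq F\times W$, the \textbf{submarket} on $E$ has the same agents and the choice functions $C_a^E(T)=C_a(T\cap E(a))$.
\end{definition}

These choice functions are substitutable and consistent, and $E=F\times W$ gives the market itself. When we say that a relation holds in a submarket, all the sets in it are computed in that submarket.

\section{Quasi-core equivalence in a many-to-many model}\label{sec:general}

This section has three parts. Subsection \ref{sub:worker} introduces resignation cycles and proves the main theorem. Subsection \ref{sub:core} combines its worker and firm versions to treat the core. Subsection \ref{sub:quotas} considers the case in which only potential partners and quotas are known.

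\subsection{Worker-quasi-corewise stability and resignation cycles}\label{sub:worker}

We first describe the simplest way in which an agent can lose interest in a partner. Let $b,c\in N(a)$ be distinct, and let $T\subseteq N(a)\setminus\{b,c\}$. Agent $a$ \textbf{replaces $c$ by $b$ alongside $T$} if
$$C_a(T\cup\{c\})=T\cup\{c\}\qquad\text{and}\qquad C_a(T\cup\{b,c\})=T\cup\{b\}.$$

\begin{definition}\label{def:replacement}
A \textbf{replacement cycle} is a cycle $Z=(a_0,a_1,\dots,a_k)$ of $G$, together with an agent $b$ and a set $T$, such that
\begin{enumerate}[(i)]
\item each $a_i$ with $i\neq0$ holds the set of its two neighbors on $Z$;
\item $a_0$ replaces $a_k$ by $b$ alongside $T$;
\item $(T\cup\{b\})\cap Z=\{a_1\}$.
\end{enumerate}
We call $a_0$ the \textbf{pivot} and $b$ the \textbf{newcomer}.
\end{definition}

Thus the pivot drops one of its neighbors on the cycle and chooses the other. The newcomer either is $a_1$ or lies outside the cycle. For the worker-quasi-core, what matters is whether the new relationship makes a worker leave a job.

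\begin{definition}\label{def:resignation}
A replacement cycle $Z=(a_0,\dots,a_k)$ is a \textbf{resignation cycle} if either
\begin{enumerate}[(i)]
\item its pivot is a worker; or
\item its pivot is a firm $f$, and its newcomer $w$ replaces some firm $g\notin Z$ by $f$ alongside a set $A$, where $A\cap Z=\{a_2\}$ if $w=a_1$, and $A\cap Z=\emptyset$ otherwise.
\end{enumerate}
A \textbf{dismissal cycle} is defined by exchanging firms and workers.
\end{definition}

A single worker with two jobs is enough to create a resignation cycle.

\begin{example}\label{ex:small}
Let $F=\{f,g\}$ and $W=\{w,v\}$. Agents $f$, $g$ and $v$ choose everyone available. Worker $w$ chooses one firm and prefers $f$ to $g$. Then $(w,f,v,g)$ is a resignation cycle with newcomer $f$ and $T=\emptyset$. The individually rational matching $\mu=\{(g,w),(g,v),(f,v)\}$ is not worker-quasi-stable, since $w$ would leave $g$ for $f$. A domination of $\mu$ must create the pair $(f,w)$. But then $f$ keeps $v$, $v$ keeps $g$, and $g$ keeps $w$, who cannot work for both firms. Hence $\mu\in\Co\subseteq\CW$. \hfill$\Diamond$
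\end{example}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $(C_F,C_W)$ be a many-to-many market with substitutable and consistent choice functions. The following are equivalent:
\begin{enumerate}[(i)]
\item $\IR\cap\CW=\QW$ in every submarket;
\item $\IR\cap\Co\subseteq\QW$ in every submarket;
\item the market has no resignation cycle.
\end{enumerate}
The same holds with $\CF$, $\QF$ and dismissal cycles in place of $\CW$, $\QW$ and resignation cycles.
\end{theorem}

\begin{proof}
By symmetry, it suffices to prove the worker version. Since $\Co\subseteq\CW$, (i) implies (ii).

\medskip
\noindent\textbf{(ii) $\boldsymbol{\Rightarrow}$ (iii).}
Let $Z=(a_0,\dots,a_k)$, with $b$ and $T$, be a resignation cycle. Let $f$ be the firm and $w$ the worker in $\{a_0,b\}$. In both cases of Definition \ref{def:resignation}, $w$ replaces a firm $g$ by $f$ alongside a set $A$: if $w$ is the pivot, take $g=a_k$ and $A=T$. Let $E$ consist of the edges of $Z$, the pairs joining $a_0$ to $T\cup\{b\}$, and the pairs joining $w$ to $A\cup\{g\}$. The intersection conditions in Definitions \ref{def:replacement} and \ref{def:resignation} give
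$$E(a_0)=T\cup\{b,a_k\}\qquad\text{and}\qquad E(w)=A\cup\{f,g\}.$$
They also imply that any other agent on $Z$ is paired in $E$ with exactly its two neighbors on $Z$, and that any other agent outside $Z$ belongs to at most one pair of $E$. All pairs of $E$ are acceptable. So each $a\notin\{a_0,w\}$ holds $E(a)$. Moreover,
\begin{equation}\label{eq:keep}
C_{a_i}(E(a_i))\text{ contains both neighbors of $a_i$ on $Z$, for each }i\neq0.
\end{equation}
Indeed, the only case not yet covered is $a_i=a_1=w$, and then $C_w(E(w))=A\cup\{f\}$ contains $a_2$ and $a_0$.

Consider $\mu=E\setminus\{(f,w)\}$ in the submarket on $E$. It is individually rational, because $a_0$ holds $T\cup\{a_k\}$ and $w$ holds $A\cup\{g\}$. Whether or not $f$ is the pivot, we have $w\in C_f(E(f))$, so $f\in F_w^\mu$. Since $g\in\mu(w)\setminus C_w(\mu(w)\cup\{f\})$, we obtain $\mu\notin\QW$.

Suppose that $\mu'$ dominates $\mu$ via $S$ in this submarket. For $a\in S$ we have $\mu'(a)\subseteq E(a)$, and $\mu'(a)\subseteq\mu(a)$ implies $\mu'(a)=\mu(a)$. Since some member of $S$ changes partners, $(f,w)\in\mu'$ and $f,w\in S$. Hence $\mu(a)\cup\mu'(a)=E(a)$, and so $\mu'(a)=C_a(E(a))$, for each $a\in S$. In particular, $\mu'(a_0)=T\cup\{b\}$ contains $a_1$ but not $a_k$. Thus $a_1\in S$, and \eqref{eq:keep} gives successively $a_2,\dots,a_k\in S$ and $a_0\in\mu'(a_k)$. This contradicts $a_k\notin\mu'(a_0)$. Therefore $\mu\in(\IR\cap\Co)\setminus\QW$ in the submarket, and (ii) fails.

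\medskip
\noindent\textbf{(iii) $\boldsymbol{\Rightarrow}$ (i).}
A resignation cycle of the submarket on $E$ is also one of the market, since $C_a^E$ and $C_a$ agree on subsets of $E(a)$. By Lemma \ref{lem:known}(i), it therefore suffices to find a resignation cycle in any market that has a matching $\mu\in(\IR\cap\CW)\setminus\QW$.

Choose a worker $w$ and an inclusion-minimal set $K\subseteq F_w^\mu$ such that $\mu(w)\nsubseteq C_w(\mu(w)\cup K)$. Individual rationality gives $K\neq\emptyset$, and minimality gives $K\cap\mu(w)=\emptyset$. Also $K\subseteq C_w(\mu(w)\cup K)$, since by consistency a rejected firm could be removed from $K$. Define
$$D_w=\mu(w)\setminus C_w(\mu(w)\cup K),\qquad D_f=\mu(f)\setminus C_f(\mu(f)\cup\{w\})\quad\text{for }f\in K,$$
and call the members of these sets \emph{displaced}. Note that $D_w\neq\emptyset$, and that no agent of $K\cup\{w\}$ is displaced.

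Obtain $\nu$ from $\mu$ by adding the pairs in $K\times\{w\}$ and deleting, for each $a\in K\cup\{w\}$, the pairs joining $a$ to $D_a$. No two agents of $K\cup\{w\}$ are partners under $\mu$, so
$$\nu(w)=C_w(\mu(w)\cup K)\qquad\text{and}\qquad\nu(f)=C_f(\mu(f)\cup\{w\})\quad\text{for }f\in K.$$
Every other agent $a$ has $\nu(a)\subseteq\mu(a)$, with equality unless $a$ is displaced. In particular, $\nu\in\IR$.

\medskip
\noindent\textbf{Claim 1.} \emph{Let $f\in K$. Then $w$ replaces each $g\in D_w$ by $f$ alongside $\nu(w)\setminus\{f\}$, and $f$ replaces each $v\in D_f$ by $w$ alongside $\nu(f)\setminus\{w\}$.}

From the set $\mu(w)\cup(K\setminus\{f\})$, worker $w$ chooses all of $\mu(w)$ by minimality, and all of $K\setminus\{f\}$ by substitutability. So she holds this set, and hence its subset $(\nu(w)\setminus\{f\})\cup\{g\}$. By consistency, $C_w(\nu(w)\cup\{g\})=\nu(w)$. Similarly, $f$ holds $(\nu(f)\setminus\{w\})\cup\{v\}\subseteq\mu(f)$, and $C_f(\nu(f)\cup\{v\})=\nu(f)$. All pairs involved lie in $\mu\cup\nu$ and so are acceptable. This proves Claim 1.

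\medskip
\noindent\textbf{Claim 2.} \emph{The graph $\nu$ contains a path from $w$ to a displaced agent.}

Let $S$ be the connected component of $w$ in $\nu$, and suppose that it has no displaced agent. Then $\nu(a)=\mu(a)$ for $a\in S\setminus(K\cup\{w\})$, while $\nu(a)\succeq_a\mu(a)$ for $a\in K\cup\{w\}$ by consistency. So $\nu$ dominates $\mu$ via $S$, and $w$ resigns. This contradicts $\mu\in\CW$ and proves Claim 2.

\medskip
Let $P=(p_0,p_1,\dots,p_m)$, with $p_0=w$, be a shortest path as in Claim 2. Then $p_m$ is the only displaced agent on $P$, and $p_i$ is at distance $i$ from $w$ in $\nu$. Consequently,
\begin{equation}\label{eq:short}
\nu(w)\cap P=\{p_1\},\qquad\text{and if $f\in K$ and $p_i\in\nu(f)$, then }i\in\{0,2\}.
\end{equation}
We close $P$ into a cycle whose pivot is an agent $a$ with $p_m\in D_a$. Condition (i) of Definition \ref{def:replacement} will hold in each case for the same reason: both neighbors of $p_m$ on the cycle are its partners under $\mu$, and both neighbors of any other agent except the pivot are its partners under $\nu$.

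\smallskip
\noindent\textbf{Case 1: $p_m\in D_w$.} Here $m$ is odd, and $m\geq3$ because $p_m\notin\nu(w)$. Take any $f\in K$ as newcomer and $T=\nu(w)\setminus\{f\}$. By Claim 1 and \eqref{eq:short}, $(w,p_1,\dots,p_m)$ is a replacement cycle. Its pivot is a worker, so it is a resignation cycle.

\smallskip
\noindent\textbf{Case 2: $p_m\in D_f$ for some $f\in K$.} Here $m\geq2$ is even. Fix $g\in D_w$. This firm is displaced, so $g\notin P\cup\{f\}$. Put $T=\nu(f)\setminus\{w\}$ and $A=\nu(w)\setminus\{f\}$. By Claim 1, $f$ replaces $p_m$ by $w$ alongside $T$, and $w$ replaces $g$ by $f$ alongside $A$.

Suppose first that $p_2\in\nu(f)$. Then $m\geq4$, since $p_m\notin\nu(f)$. Substituting $f$ for $p_1$ gives a shortest path again, so we may assume that $p_1=f$. Let $Z=(f,p_2,\dots,p_m)$. Then $w\notin Z$, and \eqref{eq:short} gives $(T\cup\{w\})\cap Z=\{p_2\}$ and $A\cap Z=\emptyset$. Thus $Z$ is a resignation cycle.

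Suppose now that $p_2\notin\nu(f)$. Then $p_1\neq f$, so $f\notin P$ by \eqref{eq:short}. Let $Z=(f,w,p_1,\dots,p_m)$. By \eqref{eq:short}, $(T\cup\{w\})\cap Z=\{w\}$ and $A\cap Z=\{p_1\}$. Thus $Z$ is again a resignation cycle.
\end{proof}

Theorem \ref{thm:main} says that the markets without resignation cycles form the largest class that is closed under taking submarkets and on which \eqref{eq:main} holds. The worker and firm conditions differ. The market of Example \ref{ex:small} has no dismissal cycle, because its firms never reject anyone.

\subsection{Corewise stability and replacement cycles}\label{sub:core}

Imposing the worker and firm conditions together gives exactly the markets in which the classical many-to-one description of the core survives in all submarkets.

\begin{theorem}\label{thm:core}
Let $(C_F,C_W)$ be a many-to-many market with substitutable and consistent choice functions. The following are equivalent:
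\begin{enumerate}[(i)]
\item $\IR\cap\Co=\St$ in every submarket;
\item $\IR\cap\CW=\QW$ and $\IR\cap\CF=\QF$ in every submarket;
\item the market has no replacement cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:known}(ii), statement (i) holds if and only if $\IR\cap\Co\subseteq\QW\cap\QF$ in every submarket. By Theorem \ref{thm:main}, this is equivalent to (ii), and also to the absence of both resignation and dismissal cycles. Cycles of these two kinds are replacement cycles. Conversely, a replacement cycle is a resignation cycle if its pivot is a worker, and a dismissal cycle if its pivot is a firm.
\end{proof}

\begin{corollary}\label{cor:two}
Suppose that every cycle of $G$ contains at least two agents who do not hold the set of their two neighbors on it. Then $\IR\cap\CW=\QW$, $\IR\cap\CF=\QF$ and $\IR\cap\Co=\St$.
\end{corollary}

\begin{proof}
No cycle satisfies Definition \ref{def:replacement}(i), so Theorem \ref{thm:core} applies.
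\end{proof}

Every cycle contains at least two workers, so Corollary \ref{cor:two} covers all many-to-one markets. This case gives Theorems 1 and 2 of \citet{guinazu2025}. The next example shows that Theorem \ref{thm:core} reaches further than the corollary. It also shows that Definition \ref{def:replacement}(iii) cannot be weakened to $a_1\in T\cup\{b\}$.

\begin{example}\label{ex:theta}
Let $G$ be the hexagon $(w_0,f_1,w_1,f_0,w_2,f_2)$ with the chord $(f_0,w_0)$, and let every agent reject its non-neighbors. Agents $f_1,f_2,w_1,w_2$ choose all available neighbors. Worker $w_0$ chooses all available neighbors, except that she rejects $f_2$ when $f_0$ is available. Firm $f_0$ chooses all available neighbors, except that it rejects $w_2$ when $w_0$ is available. These choice functions are substitutable and consistent, and the hexagon is an individually rational matching.

Only $w_0$ and $f_0$ can be pivots. A replacement cycle with pivot $w_0$ has newcomer $f_0$ and uses the edge $(f_2,w_0)$. Two cycles use this edge. The hexagon violates Definition \ref{def:replacement}(iii), since it contains $f_0$ while $a_1=f_1$. The square $(w_0,f_0,w_2,f_2)$ violates Definition \ref{def:replacement}(i) at $f_0$. The pivot $f_0$ is symmetric. So the three equalities of Theorem \ref{thm:core} hold in every submarket. \hfill$\Diamond$
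\end{example}

\subsection{Potential partners and quotas}\label{sub:quotas}

We now ask for the quasi-core the question that \citet{westkamp2010} asks for the core. Fix a bipartite graph $H\subseteq F\times W$ and a quota $q_a\geq1$ for each agent. A market \textbf{conforms} to $(H,q)$ if $G\subseteq H$ and $|C_a(T)|\leq q_a$ for all $a$ and $T$. Call $a$ a \textbf{unit agent} if $q_a=1$.

\begin{theorem}\label{thm:quotas}
The equality $\IR\cap\CW=\QW$ holds in every market with substitutable and consistent choice functions that conforms to $(H,q)$ if and only if each cycle of $H$ contains either
\begin{enumerate}[(i)]
\item at least two unit agents; or
\item exactly one unit agent, this agent being a firm whose two neighbors on the cycle have degree two in $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Submarkets of conforming markets conform. By Theorem \ref{thm:main}, we must show that some conforming market has a resignation cycle if and only if some cycle of $H$ violates both (i) and (ii).

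On a resignation cycle, only the pivot can be a unit agent, so (i) fails. If the pivot is a unit firm, then $T=\emptyset$. Hence the newcomer is $a_1$, and she has a third neighbor $g$ outside the cycle. So (ii) fails as well.

Conversely, let $Z$ violate (i) and (ii). In the markets below, unless we say otherwise, an agent on $Z$ chooses exactly its available neighbors on $Z$, and an agent outside $Z$ rejects everyone.

If $Z$ has no unit firm, write $Z=(a_0,\dots,a_k)$, where $a_0$ is a worker and no other $a_i$ is a unit agent. Let $a_0$ choose one firm according to the ranking $a_1,a_k$. Then $Z$ is a resignation cycle with newcomer $a_1$ and $T=\emptyset$.

Otherwise, write $Z=(f,w,a_2,\dots,a_k)$, where $f$ is the only unit agent and $w$ has a neighbor $g\notin\{f,a_2\}$ in $H$. If $g\in Z$, then the cycle $(w,a_2,\dots,g)$ has no unit agent, and the previous paragraph applies to it. If $g\notin Z$, let $f$ choose one worker according to the ranking $w,a_k$, let $w$ choose up to two firms according to the ranking $f,a_2,g$, and let $g$ accept only $w$. Then $Z$ is a resignation cycle with $T=\emptyset$ and $A=\{a_2\}$.
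\end{proof}

The hexagon of Example \ref{ex:theta} has no unit agent under any $(H,q)$ to which that market conforms. So Theorem \ref{thm:main} establishes \eqref{eq:main} in markets where potential partners and quotas alone cannot guarantee it.

\section{Quasi-core equivalence in a responsive model}\label{sec:responsive}

A market is \textbf{responsive} if each agent $a$ has a quota $q_a\geq1$ and a strictly ranked list of agents on the other side, and $C_a(T)$ consists of the best $q_a$ listed members of $T$, or of all of them if there are fewer. Such choice functions are substitutable and consistent. In computational statements, the market is given by its lists and quotas. Subsection \ref{sub:all} shows that \eqref{eq:main} is easy to test for all submarkets at once. Subsection \ref{sub:one} shows that it is hard to test for one market.

\subsection{Equivalence in every submarket}\label{sub:all}

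For $c\in N(a)$, let $U_a(c)$ be the set of members of $N(a)$ that $a$ ranks above $c$. We call $c$ \textbf{dispensable} for $a$ if $|U_a(c)|\geq q_a$. Observe that $a$ replaces $c$ by $b\notin T$ alongside $T$ exactly when $T\cup\{b\}$ is a subset of $U_a(c)$ with $q_a$ elements. A path of $G$ is \textbf{wide} if all its agents, including its ends, have quota at least two.

\begin{theorem}\label{thm:responsive}
A responsive market has a resignation cycle if and only if one of the following holds.
\begin{enumerate}[(i)]
\item There are a worker $w$, a firm $g$ dispensable for $w$, and a wide path from $g$ to $U_w(g)$ that avoids $w$.
\item There are an acceptable pair $(f,w)$, a firm $g$ dispensable for $w$ with $f\in U_w(g)$, a worker $v$ dispensable for $f$ with $w\in U_f(v)$, and a wide path from $v$ to $V_w\cup V_f$ that avoids $f$, $w$ and $g$. Here $V_w=U_w(g)\setminus\{f\}$ if $q_w\geq2$, $V_f=U_f(v)\setminus\{w\}$ if $q_f\geq2$, and $V_a=\emptyset$ if $q_a=1$.
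\end{enumerate}
Consequently, whether $\IR\cap\CW=\QW$ holds in every submarket of a responsive market can be decided in polynomial time.
\end{theorem}

\begin{proof}
Let $(a_0,\dots,a_k)$ be a resignation cycle. If its pivot is a worker, the path $(a_k,\dots,a_1)$ gives (i). If its pivot is a firm $f$, take $w$, $g$ and $A$ from Definition \ref{def:resignation}(ii), and put $v=a_k$. If $w\neq a_1$, then $a_1\in T$, so $q_f\geq2$ and the path $(a_k,\dots,a_1)$ gives (ii). If $w=a_1$, then $a_2\in A$, so $q_w\geq2$ and the path $(a_k,\dots,a_2)$ gives (ii).

Conversely, stop the given path at the first agent $c$ that belongs to its target set. The starting agent is not in that set, so it differs from $c$. Under (i), choose $T\subseteq U_w(g)\setminus\{c\}$ with $|T|=q_w-1$. Then $(w,c,\dots,g)$ is a resignation cycle with newcomer $c$. Under (ii), choose $A\subseteq V_w$ and $T\subseteq V_f$ with $|A|=q_w-1$, $|T|=q_f-1$ and $c\in A\cup T$. The path meets $A\cup T$ only in $c$. Hence $(f,c,\dots,v)$ is a resignation cycle if $c\in T$, and $(f,w,c,\dots,v)$ is one if $c\in A$. In both cases the newcomer is $w$.

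Conditions (i) and (ii) can be checked with at most $|F||W|+|F|^2|W|^2$ graph searches. The last assertion then follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Equivalence in a single market}\label{sub:one}

A market with a resignation cycle may still satisfy \eqref{eq:main}, because pairs outside the cycle can provide further dominations. We show that deciding whether they always do is hard.

We use the following result of \citet{stockmeyer1976} and \citet{wrathall1976}. Given a Boolean formula $\varphi$ in conjunctive normal form, whose variables are partitioned into sets $X$ and $Y$, it is $\Pi_2^p$-complete to decide whether
\begin{equation}\label{eq:qbf}
\text{every truth assignment to $X$ extends to an assignment that satisfies $\varphi$.}
\end{equation}
For $X=\emptyset$, this is the NP-complete satisfiability problem.

\begin{theorem}\label{thm:hard}
Consider responsive markets in which each worker has quota at most two and lists at most three firms. The quotas of the firms are unrestricted.
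\begin{enumerate}[(i)]
\item Deciding whether $\IR\cap\CW=\QW$ in a given market is $\Pi_2^p$-complete.
\item Deciding whether a given individually rational matching belongs to $\CW$ is coNP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
A domination in which a worker resigns can be verified in polynomial time, so problem (ii) is in coNP. Membership in $\QW$ can be decided in polynomial time, since by substitutability it suffices to test $K=F_w^\mu$. By Lemma \ref{lem:known}(i), equality \eqref{eq:main} says that every $\mu\in\IR\setminus\QW$ admits a domination in which a worker resigns. So problem (i) is in $\Pi_2^p$.

\medskip
\noindent\textbf{The market.} Let $\varphi$ have non-empty clauses numbered $1,\dots,m$, with $m\geq1$, and write $Y=\{y_{m+1},\dots,y_n\}$. The firms are $f^*$, firms $k_0,\dots,k_{n+1}$, a firm $t_x$ for each $x\in X$, and a firm $h_\ell$ for each literal $\ell$ over $X\cup Y$. A \emph{link} is a worker with quota two who lists exactly two firms, in either order. The workers are as follows, with lists written from best to worst.
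\begin{center}
\begin{tabular}{llll}
\toprule
Worker & Range & Quota & List\\
\midrule
$w^*$ & & 1 & $f^*,\ k_{n+1}$\\
$p_j$ & $1\leq j\leq n$ & 1 & $k_j$\\
$r_j$ & $m<j\leq n$ & 1 & $k_j,\ h_{y_j},\ h_{\neg y_j}$\\
$a_j$ & $1\leq j\leq m$ & 2 (link) & $f^*,\ k_j$\\
$b_j$ & $0\leq j\leq n$ & 2 (link) & $k_j,\ k_{j+1}$\\
$s_{j\ell}$ & $\ell$ in clause $j$ & 2 (link) & $k_j,\ h_\ell$\\
$u_x$ & $x\in X$ & 2 (link) & $t_x,\ k_0$\\
$d_\ell$ & $\ell\in\{x,\neg x\}$, $x\in X$ & 2 (link) & $h_\ell,\ t_x$\\
$d_\ell$ & $\ell\in\{y,\neg y\}$, $y\in Y$ & 2 (link) & $h_\ell,\ k_0$\\
\bottomrule
\end{tabular}
\end{center}
Each firm lists exactly the workers who list it. The firms $f^*$, $k_0$ and $k_{n+1}$, and the firms $h_\ell$ for literals $\ell$ over $X$, have quota equal to the length of their list, and rank it arbitrarily. Let $O_\ell=\{s_{j\ell}:\ell\text{ is in clause }j\}$. The remaining firms are as follows, where the members of a set are ranked arbitrarily.
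\begin{center}
\begin{tabular}{llll}
\toprule
Firm & Range & Quota & List\\
\midrule
$k_j$ & $1\leq j\leq m$ & 3 & $a_j,\ p_j,\ \{s_{j\ell}:\ell\text{ in clause }j\},\ b_j,\ b_{j-1}$\\
$k_j$ & $m<j\leq n$ & 2 & $r_j,\ p_j,\ b_j,\ b_{j-1}$\\
$t_x$ & $x\in X$ & 2 & $u_x,\ d_x,\ d_{\neg x}$\\
$h_\ell$ & $\ell\in\{y_j,\neg y_j\}$ & $|O_\ell|+1$ & $O_\ell,\ r_j,\ d_\ell$\\
\bottomrule
\end{tabular}
\end{center}
This market can be built in polynomial time.

We use two consequences of responsiveness. Suppose that $\mu'$ dominates $\mu\in\IR$ via $S$, and let $a\in S$.
\begin{enumerate}
\item[(P1)] If the quota of $a$ equals the length of its list, then $\mu(a)\subseteq\mu'(a)\subseteq S$. This applies in particular to every link.
\item[(P2)] If $c\in\mu(a)\setminus\mu'(a)$, then $\mu'(a)$ consists of $q_a$ agents, all ranked above $c$.
\end{enumerate}

For a truth assignment $\alpha$ to $X$, define the matching $\mu_\alpha$ by
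\begin{align*}
&\mu_\alpha(f^*)=\{a_1,\dots,a_m\},\qquad \mu_\alpha(k_0)=N(k_0),\qquad \mu_\alpha(k_{n+1})=\{w^*,b_n\},\\
&\mu_\alpha(k_j)=\{a_j,b_j,b_{j-1}\}\ \text{ for }1\leq j\leq m,\qquad \mu_\alpha(k_j)=\{b_j,b_{j-1}\}\ \text{ for }m<j\leq n,\\
&\mu_\alpha(h_\ell)=O_\ell\cup\{d_\ell\}\ \text{ for each literal }\ell,\\
&\mu_\alpha(t_x)=\{u_x,d_\ell\},\ \text{ where $\ell\in\{x,\neg x\}$ is false under $\alpha$}.
\end{align*}
This matching respects all lists and quotas. Worker $w^*$ would leave $k_{n+1}$ for $f^*$, which is willing to hire her. So $\mu_\alpha\in\IR\setminus\QW$.

\medskip
\noindent\textbf{Claim 1.} \emph{If $\mu_\alpha\notin\CW$, then $\alpha$ extends to an assignment that satisfies $\varphi$.}

Let $\mu'$ dominate $\mu_\alpha$ via $S$, with a worker who resigns. By (P1), she is neither a link nor one of the $p_j$, and the $r_j$ are unemployed under $\mu_\alpha$. So she is $w^*$. Hence $\mu'(w^*)=\{f^*\}$ and $f^*\in S$. By (P1), $k_{n+1}\notin S$, and then $b_n\notin S$.

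Suppose that $b_j\notin S$ and $b_{j-1}\in S$ for some $1\leq j\leq n$. By (P1), $k_j$ is in $S$ and keeps $b_{j-1}$. But it drops $b_j$, contrary to (P2). It follows that none of $b_0,\dots,b_n$ is in $S$. By (P1), $k_0\notin S$, and so no worker of $N(k_0)$ is in $S$.

Let $x\in X$, and let $\ell\in\{x,\neg x\}$ be false under $\alpha$. If $d_\ell\in S$, then $t_x$ is in $S$, keeps $d_\ell$ and drops $u_x$, contrary to (P2). So $d_\ell\notin S$, and $h_\ell\notin S$ by (P1). Next, let $\ell\in\{y_j,\neg y_j\}$. If $h_\ell\in S$, then it drops $d_\ell\in N(k_0)$, so $\mu'(h_\ell)=O_\ell\cup\{r_j\}$ by (P2). As $r_j$ has quota one, at most one of $h_{y_j}$ and $h_{\neg y_j}$ is in $S$. Therefore $\alpha$ extends to an assignment under which every literal $\ell$ with $h_\ell\in S$ is true.

Consider clause $j$. Since $f^*\in S$, (P1) gives $a_j\in S$ and then $k_j\in S$. Firm $k_j$ drops $b_j$, so by (P2) it employs three workers ranked above $b_j$. At least one of them is a link $s_{j\ell}$. She belongs to $S$, so $h_\ell\in S$ by (P1). Hence $\ell$ is true and clause $j$ is satisfied. This proves Claim 1.

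\medskip
\noindent\textbf{Claim 2.} \emph{If \eqref{eq:qbf} holds and $\mu\in\IR\setminus\QW$, then $\mu\notin\CW$.}

In each case below we construct a matching $\mu'$ and take as coalition the agents matched under $\mu'$. We must check that each of them satisfies $\mu'(a)\succeq_a\mu(a)$, and that a worker resigns.

\smallskip
\noindent\textbf{Case 1: some $r_j$ works for a firm other than $k_j$.} Let $\mu'=\{(k_j,r_j),(k_j,p_j)\}$. Each of these three agents receives its choice from its whole list, and $r_j$ resigns.

\smallskip
From now on, $\mu(r_j)\subseteq\{k_j\}$ for each $j$. Then no worker other than $w^*$ would give up a job, whatever she is offered. As $\mu\notin\QW$, we have $\mu(w^*)=\{k_{n+1}\}$.

\smallskip
\noindent\textbf{Case 2: $\{b_{i-1},b_i\}\nsubseteq\mu(k_i)$ for some $1\leq i\leq n$.} Delete from $\mu$ all pairs that contain one of the agents $k_{n+1},b_i,\dots,b_n$. Apart from these agents, only $w^*$ and some of the firms $k_i,\dots,k_n$ lose partners. Such a firm $k_j$ is left with neither $b_j$ nor $b_{j-1}$. For $j>i$ this is clear. For $j=i$, the firm has lost $b_i$, so it did not employ $b_{i-1}$.

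Fill the quota of each such firm $k_j$ with further workers ranked above $b_j$. There are enough of them, because clauses are non-empty. Then add the pair $(f^*,w^*)$, and call the result $\mu'$. Each refilled firm has a full quota of workers ranked above those it lost, and $w^*$ has moved to her first choice. Every other matched agent keeps all its partners and stays within its list and quota; for $r_j$ this uses $\mu(r_j)\subseteq\{k_j\}$. So $\mu'$ dominates $\mu$, and $w^*$ resigns.

\smallskip
\noindent\textbf{Case 3: $\{b_{j-1},b_j\}\subseteq\mu(k_j)$ for all $1\leq j\leq n$.} Now every $r_j$ is unemployed, and each $k_j$ with $1\leq j\leq m$ employs at most one worker besides $b_{j-1}$ and $b_j$.

For $x\in X$, call $\ell\in\{x,\neg x\}$ \emph{excluded} if $\mu(t_x)=\{u_x,d_\ell\}$. At most one literal of each $x$ is excluded. By \eqref{eq:qbf}, there is a satisfying assignment under which every excluded literal is false. Let $L$ consist of its true literals, together with both literals of each $x\in X$ such that $u_x\notin\mu(t_x)$. Then $L$ meets every clause, contains no excluded literal, and contains exactly one literal of each $y_j$. Define $\mu'$ as follows.
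\begin{itemize}
\item $\mu'(f^*)=\{w^*,a_1,\dots,a_m\}$.
\item $\mu'(t_x)=\mu(t_x)$ if $u_x\notin\mu(t_x)$.
\item For $\ell\in L$, let $\mu'(h_\ell)=O_\ell\cup\{d_\ell\}$ if $\ell$ is a literal over $X$, and $\mu'(h_\ell)=O_\ell\cup\{r_j\}$ if $\ell\in\{y_j,\neg y_j\}$.
\item Let $1\leq j\leq m$, and suppose that $\mu(k_j)$ contains no $s_{j\ell}$ with $\ell\notin L$. Then $\mu'(k_j)=\{a_j,p_j,s_{j\ell}\}$, where $\ell\in L$ is a literal of clause $j$ chosen so that this set contains $\mu(k_j)\setminus\{b_{j-1},b_j\}$.
\item All other firms are unmatched.
\end{itemize}

We check the firms first. Firm $f^*$ and the matched firms $h_\ell$ receive their choices from their whole lists. A matched $t_x$ is unchanged. A matched $k_j$ fills its quota and drops only its two lowest-ranked workers.

Among the workers, $w^*$ and the matched $p_j$ obtain their first choices, and each $r_j$ goes from unemployment to a single listed firm. It remains to see that each matched link keeps all her employers.
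\begin{itemize}
\item Link $a_j$ works for $f^*$. If $a_j\in\mu(k_j)$, then $\mu(k_j)$ contains no $s_{j\ell}$, so $k_j$ keeps her.
\item A link $s_{j\ell}$ is matched only if $\ell\in L$. She then works for $h_\ell$, and if $s_{j\ell}\in\mu(k_j)$, then $k_j$ keeps her.
\item A link $d_\ell$ is matched only if $\ell\in L\cap\{x,\neg x\}$ for some $x\in X$. She then works for $h_\ell$. If $d_\ell\in\mu(t_x)$, then $u_x\notin\mu(t_x)$ because $\ell$ is not excluded, so $t_x$ keeps her.
\end{itemize}
The links $b_j$ and $u_x$ are unmatched. Thus $\mu'$ dominates $\mu$, and $w^*$ resigns. This proves Claim 2.

\medskip
If \eqref{eq:qbf} holds, then Claim 2 and Lemma \ref{lem:known}(i) give \eqref{eq:main}. If some $\alpha$ has no satisfying extension, then Claim 1 gives $\mu_\alpha\in(\IR\cap\CW)\setminus\QW$. This proves (i). For (ii), let $X=\emptyset$ and let $\alpha$ be the empty assignment. By the two claims, $\mu_\alpha\in\CW$ if and only if $\varphi$ is unsatisfiable.
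\end{proof}

The bound on the workers' quotas is the first at which hardness appears. With quota one, \eqref{eq:main} always holds, and membership in $\IR\cap\CW$ reduces to the polynomial test for $\QW$.

\section{Concluding Remarks}\label{sec:conclusion}

For substitutable and consistent choice functions, resignation cycles are the only obstacle to the equivalence between the individually rational worker-quasi-core and worker-quasi-stability. Without them the equivalence holds, and each of them makes it fail in some submarket. Dismissal cycles play the same role for the firm-quasi-core, and replacement cycles for the individually rational core.

In markets without resignation cycles, results on quasi-stable matchings carry over to the quasi-core. For instance, \citet[Theorem 1]{bonifacio2026} prove that, with substitutable and consistent choice functions, $\QW$ is a lattice under the firms' unanimous Blair order. By Theorem \ref{thm:main}, $\IR\cap\CW$ is a lattice under that order in every such market that has no resignation cycle.

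Theorem \ref{thm:hard} limits what can be expected outside this class. If the failure of \eqref{eq:main} in a single responsive market were equivalent to the presence of a configuration of polynomial size that can be verified in polynomial time, then $\Pi_2^p=\mathrm{coNP}$. If $\IR\cap\CW$ had a description testable in polynomial time in all responsive markets, then $\mathrm{P}=\mathrm{NP}$. Our reduction uses firms with large quotas, and we leave open the complexity of both problems when every agent has quota at most two.

\begin{thebibliography}{99}

\bibitem[Bando and Hirai(2021)]{bando2021}
Bando, K. and T. Hirai (2021): ``Stability and venture structures in multilateral matching,'' \emph{Journal of Economic Theory}, 196, 105292.

\bibitem[Bir\'o and Cs\'aji(2022)]{biro2022}
Bir\'o, P. and G. Cs\'aji (2022): ``Strong core and Pareto-optimal solutions for the multiple partners matching problem under lexicographic preferences,'' arXiv:2202.05484.

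\bibitem[Blair(1988)]{blair1988}
Blair, C. (1988): ``The lattice structure of the set of stable matchings with multiple partners,'' \emph{Mathematics of Operations Research}, 13, 619--628.

\bibitem[Blum et~al.(1997)]{blum1997}
Blum, Y., A. E. Roth, and U. G. Rothblum (1997): ``Vacancy chains and equilibration in senior-level labor markets,'' \emph{Journal of Economic Theory}, 76, 362--411.

\bibitem[Bonifacio et~al.(2022)]{bonifacio2022}
Bonifacio, A. G., N. Gui\~naz\'u, N. Juarez, P. Neme, and J. Oviedo (2022): ``The lattice of worker-quasi-stable matchings,'' \emph{Games and Economic Behavior}, 135, 188--200.

\bibitem[Bonifacio et~al.(2026)]{bonifacio2026}
Bonifacio, A. G., N. Juarez, and P. B. Manasero (2026): ``Lattice operations for the stable set in many-to-many markets via re-equilibration dynamics,'' arXiv:2407.21198.

\bibitem[Cantala(2004)]{cantala2004}
Cantala, D. (2004): ``Restabilizing matching markets at senior level,'' \emph{Games and Economic Behavior}, 48, 1--17.

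\bibitem[Echenique and Oviedo(2006)]{echenique2006}
Echenique, F. and J. Oviedo (2006): ``A theory of stability in many-to-many matching markets,'' \emph{Theoretical Economics}, 1, 233--273.

\bibitem[Ergin(2002)]{ergin2002}
Ergin, H. I. (2002): ``Efficient resource allocation on the basis of priorities,'' \emph{Econometrica}, 70, 2489--2497.

\bibitem[Gui\~naz\'u et~al.(2025)]{guinazu2025}
Gui\~naz\'u, N., N. Juarez, P. Neme, and J. Oviedo (2025): ``Quasi-stability notions in two-sided matching models,'' \emph{International Journal of Game Theory}, 54, 46. Theorem numbers refer to arXiv:2411.12533 (November 2024).

\bibitem[Sotomayor(1999)]{sotomayor1999}
Sotomayor, M. (1999): ``Three remarks on the many-to-many stable matching problem,'' \emph{Mathematical Social Sciences}, 38, 55--70.

\bibitem[Stockmeyer(1976)]{stockmeyer1976}
Stockmeyer, L. J. (1976): ``The polynomial-time hierarchy,'' \emph{Theoretical Computer Science}, 3, 1--22.

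\bibitem[Westkamp(2010)]{westkamp2010}
Westkamp, A. (2010): ``Market structure and matching with contracts,'' \emph{Journal of Economic Theory}, 145, 1724--1738.

\bibitem[Wrathall(1976)]{wrathall1976}
Wrathall, C. (1976): ``Complete sets and the polynomial-time hierarchy,'' \emph{Theoretical Computer Science}, 3, 23--33.

\bibitem[Wu and Roth(2018)]{wu2018}
Wu, Q. and A. E. Roth (2018): ``The lattice of envy-free matchings,'' \emph{Games and Economic Behavior}, 109, 201--211.

\end{thebibliography}

\end{document}
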